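# Opponent-Unaware Learning beyond Linear-Quadratic Games: Global Convergence and the Patience Needed to Collude

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who ignore their opponents learn the Nash equilibrium of a linear-quadratic stochastic game if they fit linear Markov models and best responses contract. Such players cannot represent a trigger strategy, which leaves open what more flexible learners do. We study nonlinear games in which players move a public state through the sum of their bounded actions. All players run the same nonparametric single-agent actor-critic algorithm, with memory of any length. Let the state follow a diffusion with volatility $\sigma$, reflected in a box and discretized with a short period $h$. Assume that the drift is nearly affine in the aggregate action and that the one-period game is strongly monotone. We prove that the game has exactly one pure perfect public equilibrium, that it is Markov, and that learning converges to it almost surely from every initial condition. For identical players this holds when the discount factor satisfies $1-\rho\ge e^{-c\sigma^2/h}$, which covers every fixed discount rate once $h$ is small. For heterogeneous players it holds when $1-\rho\ge Ch/\sigma^2$. In a symmetric linear Cournot market with flexible prices, we show that exponential patience is the true barrier to collusive equilibria, and we find the exact exponent. Beyond it, one bit of memory lets the same algorithm learn price wars.

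## 1 Introduction

Pricing and production algorithms often treat their rivals as part of the environment. They observe the market and their own profit, and nothing else. Foster and Young (2006) call such learning *radically uncoupled*. In simulations, these algorithms can learn to keep prices high by punishing low prices (Calvano et al., 2021). Theory says little about when this happens in markets with a continuous, evolving state.

Chu, Gao and Zhang (2026) give a convergence theorem for linear-quadratic (LQ) games. Their players fit linear Markov models by least squares and best respond. If the best-response map contracts towards the equilibrium and all admissible profiles are stabilizing, play converges to the feedback Nash equilibrium. They leave open the extension to other games with infinite state and action spaces. Their players also use policies that are linear in the current state, so trigger strategies are excluded from the outset.

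This paper removes both restrictions. *If unaware players in a nonlinear game may learn arbitrary policies of the public history, does learning still select the Markov equilibrium?*

### 1.1 A Motivating Application: Sticky Prices

Consider $M$ firms with outputs $u^m_t$ and total output $U_t$. With period length $h$, the sticky-price model of Fershtman and Kamien (1987), perturbed by noise, reads
$$p_{t+1}=p_t+hk_0(a-bU_t-p_t)+\sigma\sqrt h\,\xi_t .\tag{1}$$
This is the market studied by Chu, Gao and Zhang, with stickiness $s=1-hk_0$. Capacity limits, a price floor, nonlinear demand or non-quadratic costs each take it out of the LQ class.

Richer policies also raise a selection problem. Without noise, nonlinear Markov strategies support a continuum of steady states in this model (Tsutsui and Mino, 1990). With memory, firms can threaten price wars (Green and Porter, 1984).

### 1.2 Our Contributions

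We analyze a batch actor-critic algorithm whose tables are indexed by increasingly fine partitions of the public history. Players share the partitions, the update clock and the step sizes. They explore independently and may start from different tables.

- **A global convergence criterion (Theorem 1).** Suppose the game has a Markov equilibrium whose stage games are strongly monotone and satisfy Lipschitz bounds. Let $\Lambda$ be the signal-to-noise ratio of the public signal times a condition number of those stage games, and let $\xi_0$ be standard normal. With small step sizes, learning converges almost surely from every initial condition if
$$\rho\,\mathbb E|1+\Lambda\xi_0|<1\ \ \text{(symmetric case)},\qquad \rho\,\big(\mathbb E|1+\Lambda\xi_0|^2\big)^{1/2}<1\ \ \text{(general case)}.$$
The same conditions exclude every other pure perfect public equilibrium. In the symmetric case, $1-\rho$ may be exponentially small in $1/\Lambda^2$.

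- **Games with frequent actions (Theorem 2).** We derive these hypotheses from primitives for reflected diffusions with a strongly monotone one-period game. The drift may be any Lipschitz function of the state, provided it is nearly affine in the aggregate action. For identical players, the result covers every dimension, number of players, noise level and discount rate, once the period is short enough. Heterogeneous players are covered when the discount rate or the noise is large enough. We assume no potential, no zero-sum structure and no contraction of best responses.

- **The exponential barrier is real (Theorem 3).** In symmetric linear Cournot competition with flexible prices and a weak signal, profitable collusive equilibria appear when $\log\frac1{1-\rho}$ crosses an explicit threshold. Above it, the algorithm can learn one of them, starting arbitrarily close to competitive play.

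### 1.3 Related Work

**Independent learning in stochastic games.** Convergence to Nash equilibrium is known in zero-sum, identical-interest and potential games (Sayin et al., 2021; Maheshwari et al., 2025; Donmez et al., 2026). Recent work on aggregative Markov games obtains coarse correlated notions of equilibrium (Huang et al., 2026; D'Andrea and Light, 2026). Bravo et al. (2018) treat monotone games without a state. Hambly et al. (2023) show that enough noise makes policy gradient converge in finite-horizon LQ games, and our heterogeneous case has a similar flavor. To our knowledge, Theorem 2 is the first global convergence result for single-agent learning rules in a nonlinear general-sum class with continuous states and an unrestricted discount rate. It does not contain the theorem of Chu, Gao and Zhang, which concerns a different algorithm and allows unbounded states and asynchronous updates.

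**Algorithmic collusion.** The closest work is Possnig (2023, 2026). He characterizes the long-run policies of reinforcement learners in repeated oligopolies through the stability of an ordinary differential equation. He also shows that the choice of state variable can produce collusion, and Theorem 3(b) builds on this insight. Theorems 1 and 2 are global, allow a payoff-relevant state, and hold for every admissible design of memory. Wu and Zeevi (2026) study oblivious least-squares sellers without a state. Wang and Wu (2026) obtain collusion by stochastic stability under a different learning rule.

**Imperfect monitoring.** Sannikov and Skrzypacz (2007) prove that collusion vanishes in repeated Cournot competition as actions become frequent. Sugaya and Wolitzky (2026) show that collective incentives require far more patience than individual ones. The tail tests behind such results go back to Mirrlees (1999). Theorem 3(a) quantifies the Sannikov–Skrzypacz argument. Our proof of Theorem 1 adapts the comparison principle for backward stochastic differential equations (El Karoui et al., 1997) to a learning algorithm. Symmetry of Markov equilibria among identical agents is known in particular continuous-time models (Georgiadis, 2015).

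**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|W\|=\sup|W|$ and $\operatorname{osc}W=\sup W-\inf W$. Bold letters stack the players. A map $G$ is *$\mu$-decreasing* if $\langle G(u)-G(u'),u-u'\rangle\le-\mu|u-u'|^2$. With $\phi$ and $\Phi$ the standard normal density and distribution function, set
$$\psi(\Lambda)=\mathbb E(\Lambda\xi_0-1)^+=\Lambda\phi(1/\Lambda)-\Phi(-1/\Lambda)\le\Lambda^3\phi(1/\Lambda).\tag{2}$$
Then $\mathbb E|1+\Lambda\xi_0|=1+2\psi(\Lambda)$.

Sections 2 and 3 define the game, the algorithm and the equilibrium. Section 4 states the convergence results, and Section 5 applies them to Cournot competition. Section 6 outlines the main argument and Section 7 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Setup

There are $M\ge2$ players with actions $u^m_t\in\mathcal U=[0,u_{\max}]^d$ and aggregate $U_t=\sum_mu^m_t$. The public state lies in a Borel set $X\subset\mathbb R^n$ and evolves as
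$$x_{t+1}=\Gamma\big(x_t,\ \beta(x_t,U_t)+\xi_t\big),\tag{3}$$
where the $\xi_t$ are independent standard Gaussian vectors and $\Gamma$ is measurable. Distances between states are Euclidean. If the rewards and (3) do not depend on $x_t$, we take all distances to be zero.

Given the past and the current actions, player $m$'s reward $R^m_t$ has mean $r_m(x_t,u^m_t,U_t)$ and uniformly sub-Gaussian fluctuations. All players discount by $\rho\in(0,1)$. Each observes only the states and her own actions and rewards. She need not know $M$, $\beta$, $\Gamma$ or $r_m$.

**Assumption 1.** The functions $r_m$ and $\beta$ are measurable and $C^2$ in the actions. Each $r_m$ is bounded, as are the first and second action derivatives of $r_m$ and $\beta$.

Let $\kappa$ be the supremum of the operator norm of $\partial_U\beta$. It is the per-period signal-to-noise ratio. Let $g_m=\nabla_ur_m+\nabla_Ur_m$ be the marginal reward.

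A *history* is a finite sequence $z=(x_0,\dots,x_t)$, and $x(z)$ is its last entry. For a bounded measurable function $W$ of histories, and $x=x(z)$, define
$$PW(z,U)=\mathbb E\,W\big(z,\Gamma(x,\beta(x,U)+\xi)\big),\qquad DW=\nabla_UPW .$$
Functions of the state are identified with functions of histories.

### 2.2 The Radically Uncoupled Actor-Critic Algorithm

Fix finite measurable partitions $\mathcal P_1,\mathcal P_2,\dots$ of the set of histories, each refining the previous one. Player $m$ keeps a critic $V^k_m$ and an actor $\pi^k_m$, both constant on the cells of $\mathcal P_k$. The initial tables are arbitrary. The step sizes are $\lambda>0$ and $\eta\in(0,1]$.

**Algorithm 1** (player $m$, epoch $k$ of length $\tau_k$, exploration scale $\alpha_k\in(0,1]$).

1. In each period, draw $v^m_t$ uniformly from $\{-1,1\}^d$ and play
$$u^m_t=(1-\alpha_k)\pi^k_m(z_t)+\alpha_ku_{\max}(\mathbf 1+v^m_t)/2 .$$
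Record $Y^m_t=R^m_t+\rho V^k_m(z_{t+1})$.
2. For each visited cell $A\in\mathcal P_k$, let $\hat Y$ and $\hat G$ be the averages of $Y^m_t$ and $2v^m_tY^m_t/(\alpha_ku_{\max})$ over this epoch's periods with $z_t\in A$. Set
$$V^{k+1}_m(A)=(1-\eta)V^k_m(A)+\eta\hat Y,\qquad \pi^{k+1}_m(A)=\operatorname{Proj}_{\mathcal U}\big(\pi^k_m(A)+\lambda\hat G\big).$$
Leave unvisited cells unchanged.

This is a batch form of the deterministic actor-critic method (Silver et al., 2014), with the gradient estimator of Spall (1992). It makes no reference to other players.

## 3 Equilibrium under Complete Information

A public strategy is a measurable map from histories to $\mathcal U$. All equilibria in this paper are pure.

**Definition 1.** A profile of public strategies is a *perfect public equilibrium* (PPE) if, after every history, each player's strategy is optimal against the others. It is *Markov* if it depends only on the current state.

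**Assumption 2.** There are bounded measurable $V^*_m:X\to\mathbb R$, measurable $\pi^*_m:X\to\mathcal U$, and constants $\mu,L,L_G>0$ with the following properties. Put
$$Q^*_m(x,\mathbf u)=r_m(x,u_m,U)+\rho PV^*_m(x,U),\qquad G^*_m=\nabla_{u_m}Q^*_m=g_m+\rho DV^*_m .$$

(a) $\boldsymbol\pi^*(x)$ is a Nash equilibrium of the stage game $\mathbf Q^*(x,\cdot)$, and $\mathbf V^*(x)=\mathbf Q^*(x,\boldsymbol\pi^*(x))$.

(b) $\mathbf G^*(x,\cdot)$ is $\mu$-decreasing and $L_G$-Lipschitz, and $\mathbf Q^*(x,\cdot)$ is $L$-Lipschitz.

(c) $\mathbf Q^*$ and $\mathbf G^*$ are Lipschitz in $x$, uniformly in $\mathbf u$.

By the one-shot deviation principle, $\boldsymbol\pi^*$ is a Markov PPE. The assumption concerns only the stage games of this one equilibrium. It says nothing about dynamic best responses or about the functions that players learn. Theorem 2 derives it from primitives.

We speak of the *symmetric case* when $r_m$, $V_m^*$ and $\pi_m^*$ do not depend on $m$.

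## 4 Main Convergence Results

**Condition 1.** There are $\varepsilon_k\ge0$, integers $w_k\ge1$ and $p_k>0$ such that:

(i) the current states of two histories in one cell of $\mathcal P_k$ are within distance $\varepsilon_k$;

(ii) from any history and under any actions, the history $w_k$ periods later lies in any given cell of $\mathcal P_k$ with probability at least $p_k$;

(iii) with $l_k=\log(2k\tau_k/p_k)$,
$$\varepsilon_k+\alpha_k+\alpha_k^{-1}\sqrt{w_kl_k/(p_k\tau_k)}=O(e_k)$$
for a positive sequence $e_k\to0$ with $e_{k+1}/e_k\to1$.

The partitions may otherwise encode anything, including long windows of past states and trigger automata.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $\ell>L/\mu$, one of the following holds:*

*(I) we are in the symmetric case and $\gamma:=\rho\,(1+2\psi(\kappa\ell))<1$;*

*(II) $\gamma:=\rho\sqrt{1+\kappa^2\ell^2}<1$.*

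*Then $\boldsymbol\pi^*$ is the only PPE. Suppose also that Condition 1 holds and*
$$\lambda L_G^2/2+\eta/\lambda\le\mu-L/\ell .\tag{4}$$
*Then, from any initial tables, Algorithm 1 satisfies*
$$\max_m\big(\|\pi^k_m-\pi^*_m\|+\|V^k_m-V^*_m\|\big)=O(e_k)\quad\text{almost surely.}$$

The norms are suprema over all histories. The players therefore unlearn every payoff-irrelevant use of memory, including punishments that are rarely triggered.

We now turn to primitives. Let $X$ be a compact box with nonempty interior, and let $\Pi:\mathbb R^n\to X$ fold space into $X$ by reflections in its faces. Consider
$$x_{t+1}=\Pi\big(x_t+hf(x_t,U_t)+\sigma\sqrt h\,\xi_t\big).\tag{5}$$
This is (3) with $\beta=\sqrt h f/\sigma$.

**Assumption 3.** Assumption 1 holds. The functions $f$ and $r_m$ and their first action derivatives are bounded by $C_0$ and are Lipschitz in $x$, uniformly in the actions. For each $x$, the map $\mathbf u\mapsto(g_m(x,u_m,U))_m$ is $2\mu$-decreasing.

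**Theorem 2.** *There are constants $h_0,c_0,c_1,c_2>0$, depending only on $X,M,d,C_0,\mu$ and $\sigma_0>0$, with the following property. Let Assumption 3 hold for (5), with $h\le h_0$, $\sigma\ge\sigma_0$ and $\|\partial_U^2f\|\le c_0$. Suppose that either*

*(I) $r_1=\dots=r_M$ and $1-\rho\ge\exp(-c_1\sigma^2/h)$, or*

*(II) $1-\rho\ge c_2h/\sigma^2$.*

*Then the game has exactly one PPE, and it is Markov. Under Condition 1, for all sufficiently small $\lambda$ and $\eta/\lambda$, Algorithm 1 converges to it almost surely from any initial tables, at the rate $O(e_k)$.*

If $\rho=e^{-\delta h}$ for a fixed discount rate $\delta>0$, the inequality in (I) holds for all small $h$, whatever $\delta$ and $\sigma$ are.

**Rates.** Let a cell record the last $w$ states on a dyadic grid of mesh $\varepsilon_k$. For fixed $h$, the transition density of (5) is bounded below, so we may take $p_k=(c\,\varepsilon_k^n)^w$. Choose $\tau_k=\lceil e^{\sqrt k}\rceil$ and $\varepsilon_k\asymp\alpha_k=\tau_k^{-1/(nw+4)}$. The error at time $t$ is then $\tilde O(t^{-1/(nw+4)})$. Memory may also grow without bound: take $w_k=\lceil(\log\tau_k)^{1/3}\rceil$ and $\varepsilon_k\asymp\alpha_k=e^{-w_k}$.

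**Nearly identical players.** Suppose each reward and its action gradient differ by at most $\epsilon$ from those of a game satisfying (I). This adds $O(\epsilon)$ to the errors in Lemma 2 below. The same proof then shows that the tables end up within $O(\epsilon)$ of the equilibrium of that game.

## 5 Application: Dynamic Cournot Competition

### 5.1 Sticky Prices

Let the price be reflected at a floor and a cap, and let output lie in $[0,u_{\max}]$. Firm $m$ earns $p_{t+1}u^m_t-C_m(u^m_t)$, where $C_m$ is $C^2$ with $C_m''>0$. The drift may be any of the following:

- the linear drift in (1);
- $k_0(\mathcal D(p)-U)$, for any Lipschitz demand curve $\mathcal D$;
- $k_0(\mathcal I(U)-p)$, for a $C^2$ inverse demand $\mathcal I$ of sufficiently small curvature.

**Corollary 1.** *Fix such a market, any number of firms with identical costs, any $\sigma>0$ and any discount rate. For all sufficiently small $h$, the conclusions of Theorem 2 hold. With heterogeneous costs they hold if, in addition, the discount rate exceeds a constant multiple of $1/\sigma^2$.*

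In these markets, neither nonlinear policies nor memory allow the algorithm to sustain anything other than the Markov equilibrium.

### 5.2 How Much Patience Does Collusion Need?

Now let prices be flexible, $p_{t+1}=a-bU_t+\sigma\xi_t$, and let each firm earn $(p_{t+1}-c-u/2)u$, with $a>c$ and $b>0$. A regulator may also publish $U_t$ with independent Gaussian error of variance $\sigma_U^2$. The state consists of the price and this report. Thus
$$\kappa^2=b^2/\sigma^2+1/\sigma_U^2,$$
where the last term is absent if nothing is published. Define
$$\mu_0=1+(M+1)b,\quad u^N=\frac{a-c}{\mu_0},\quad L_0=(M-1)bu^N,\quad \Lambda_0=\frac{\kappa L_0}{\mu_0}.$$
Here $u^N$ is the static Cournot output. Let $J^N$ be the corresponding profit per firm, and assume $u_{\max}\ge Mu^N$.

Assumption 2 holds with $\pi^*_m=u^N$ and constant $V_m^*$, and $\mu$ and $L$ do not depend on $\kappa$ or $\rho$. So for small $\kappa$, Theorem 1 gives global convergence to Cournot play whenever $\log\frac1{1-\rho}\le c_3/\kappa^2$, for a constant $c_3>0$. The next theorem shows that this order cannot be improved.

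**Theorem 3.** *In this market the following hold.*

*(a) In every PPE, the average across firms of $(1-\rho)$ times the discounted profit is at most*
$$J^N+\frac{\psi(\Lambda_0)}{1-\rho}\operatorname{osc}r .$$
*Let Algorithm 1 use a fixed partition satisfying Condition 1. Almost surely on the event that its tables converge, the same bound applies to the upper limit of the epoch-average profit per firm.*

*(b) Suppose $\rho(1+\psi(\Lambda_0))>1$. Then there is a two-cell partition and a symmetric PPE, constant on its cells, with long-run profit above $J^N$. For all sufficiently small $\lambda$ and $\eta$, this PPE attracts an open set of initial tables whose closure contains the Cournot tables. From each point of that set, Algorithm 1 converges to it with probability tending to one as a schedule satisfying Condition 1 is started at a later index.*

*(c) Fix $\epsilon>0$ and $a,b,c,M,u_{\max}$, and let $\kappa\to0$. If*
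$$\log\frac1{1-\rho}\le\frac{1-\epsilon}{2\Lambda_0^2},$$
*the bound in (a) tends to $J^N$. If*
$$\log\frac1{1-\rho}\ge\frac{1+\epsilon}{2\Lambda_0^2},$$
*the PPE in (b) can be chosen so that its long-run profit exceeds $J^N$ by an amount bounded away from zero.*

Chu, Gao and Zhang find numerically that publishing aggregate output speeds up linear learners. Theorem 3 identifies a risk of that policy when prices are flexible and learners have memory. For any fixed $\rho$, the hypothesis of (b) holds once $\sigma_U$ is small. Accurate publication can therefore turn a market in which Algorithm 1 always competes into one in which it can collude.

## 6 Outline of the Proof of Theorem 1

**Step 1: One inequality for actor and critic.** An error $\delta$ in a critic affects the next critic through $P\delta$ and the next actor through $D\delta$. Bounding the two effects separately gives a factor $\rho(1+O(\kappa))$, which is useless for patient players. We instead add the two errors at each history, with a suitable weight. The two effects then combine into the single expectation $\mathbb E[\delta\,(1+\kappa\ell\xi_0)]$. The factor $1+\kappa\ell\xi_0$ has mean one and is negative only with exponentially small probability.

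**Step 2: Identical players synchronize.** Step 1 gives its exponential gain only for scalar errors, whereas one player's critic normally moves another player's payoff. However, all players face the same aggregate and the same transition law. The difference between two identical players therefore obeys a closed scalar inequality, whatever the market is doing.

**Step 3: The common error contracts.** Once the players agree, their distance to equilibrium obeys the same scalar inequality. No step needs any regularity of the learned tables, so trigger strategies are covered.

## 7 Conclusion

When identical players affect a noisy public state only through their total action, and act frequently, opponent-unaware actor-critic learning converges globally under the assumptions of Theorem 2. In the Cournot benchmark with a weak signal, collusive equilibria need exponential patience.

Three questions remain. We do not know whether the exponential range extends to substantially heterogeneous players. Our synchronization argument uses common partitions, clocks and step sizes. Finally, between the range of Theorem 1 and the threshold of Theorem 3(c), we bound the profits of convergent runs only.

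## Appendix A. Proof of Theorem 1

Throughout, $C$ is a finite constant that does not depend on the epoch or the history.

### A.1 Two auxiliary lemmas

**Lemma 1.** *Let $W$ be bounded and measurable. At every $(z,U)$,*
$$|PW|+\ell|DW|\le\begin{cases}(1+2\psi(\kappa\ell))\,\|W\|&\text{if $W$ is scalar,}\\[2pt] \sqrt{1+\kappa^2\ell^2}\,\|W\|&\text{if $W$ takes values in $\mathbb R^M$.}\end{cases}$$
*In the second case $|DW|$ is the Frobenius norm.*

*Proof.* Write $W$ also for its value at the next history, viewed as a function of $\xi$. Differentiating the Gaussian density gives, for each component,
$$DW=(\partial_U\beta)^\top\mathbb E[W\xi].\tag{6}$$
If $W$ is scalar, there is a unit vector $v$ with
$$|\mathbb EW|+\kappa\ell\,|\mathbb E[W\xi]|=\big|\mathbb E[W(1+\kappa\ell\,v\cdot\xi)]\big|,$$
which gives the first bound. In the vector case, Bessel's inequality gives $|\mathbb EW|^2+\sum_i|\mathbb E[W\xi_i]|^2\le\|W\|^2$. The Cauchy–Schwarz inequality then gives the second bound. ∎

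Differentiating once more shows that the Hessian of $PW$ in $U$ is bounded by $C\|W\|$.

For a cell $A\in\mathcal P_k$, let $\nu_A$ be the empirical distribution of the histories $z_t\in A$ seen in epoch $k$. *It is the same for all players.* Write $u_m=\pi^k_m(A)$ and $U=\sum_mu_m$.

**Lemma 2.** *Let Assumption 1 and Condition 1 hold. For large $k$, with conditional probability at least $1-Ck^{-2}$, every cell is visited in epoch $k$ and, for all $m$ and $A$,*
$$V^{k+1}_m(A)=(1-\eta)V^k_m(A)+\eta\,\nu_A\big[r_m(\cdot,u_m,U)+\rho PV^k_m(\cdot,U)\big]+\mathrm{err},\tag{7}$$
$$\pi^{k+1}_m(A)=\operatorname{Proj}_{\mathcal U}\Big(u_m+\lambda\,\nu_A\big[g_m(\cdot,u_m,U)+\rho DV^k_m(\cdot,U)\big]+\mathrm{err}\Big),\tag{8}$$
*with $|\mathrm{err}|\le Ce_k(1+\|V^k_m\|)$. Almost surely, this holds for all large $k$ and $\sup_k\|V_m^k\|<\infty$.*

*Proof.* *Visits.* Condition 1(iii) implies $p_k\tau_k/(w_kl_k)\to\infty$. Inspect the history every $w_k$ periods. By (ii), for large $k$ the number of visits to $A$ dominates a binomial variable with mean at least $p_k\tau_k/(2w_k)$. By the Chernoff bound, this number is at least $p_k\tau_k/(4w_k)$, except with probability $\exp(-p_k\tau_k/(16w_k))$. There are at most $1/p_k$ cells, so the total failure probability is at most $k^{-2}$ for large $k$.

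*Bias.* Let $\mathcal F_t$ be all information available before period $t$'s exploration is drawn, and put $s_k=1+\|V^k_m\|$. Given $\mathcal F_t$ and the actions $\mathbf u'$, the mean of $Y^m_t$ is
$$F(\mathbf u')=r_m(x_t,u'_m,U')+\rho PV^k_m(z_t,U').$$
The first two derivatives of $F$ are bounded by $Cs_k$. If $z_t\in A$, the actions equal $\mathbf u+\alpha_k(\mathbf c+u_{\max}\mathbf v_t/2)$ for a bounded, $\mathcal F_t$-measurable vector $\mathbf c$. The signs in $\mathbf v_t$ are independent and centered. Taylor's formula therefore gives
$$\mathbb E[Y^m_t\mid\mathcal F_t]=F(\mathbf u)+O(s_k\alpha_k),\qquad \mathbb E\Big[\frac{2v^m_tY^m_t}{\alpha_ku_{\max}}\,\Big|\,\mathcal F_t\Big]=\nabla_{u_m}F(\mathbf u)+O(s_k\alpha_k).$$

*Fluctuations.* After conditional centering, $Y^m_t$ and each coordinate of $v^m_tY^m_t$ are conditionally sub-Gaussian with parameter $Cs_k$. Sum either sequence over the visits to $A$. The exponential supermartingale bound shows that, for each $j$, the event that there are exactly $j$ visits and the sum exceeds $Cs_k\sqrt{jl_k}$ in modulus has probability at most $2e^{-3l_k}$. A union bound over $j\le\tau_k$, cells, coordinates and players costs at most $Ck^{-2}$. Combined with the bound on visits, this proves (7) and (8).

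*Boundedness.* By the Borel–Cantelli lemma, (7) and (8) hold for all large $k$ almost surely. Then
$$\|V^{k+1}_m\|\le\big(1-\eta(1-\rho)+Ce_k\big)\|V^k_m\|+C,$$
so the critics are bounded. ∎

### A.2 Contraction

From now on the errors in (7) and (8) are $O(e_k)$, with a random constant. Put
$$q=1-\lambda\mu+\lambda^2L_G^2/2,\qquad \theta=\eta\ell/\lambda,\qquad \zeta=1-\eta(1-\gamma)<1 .$$
Expanding the square and using Assumption 2(b) shows that
$$\mathbf u\mapsto\mathbf u+\lambda\mathbf G^*(x,\mathbf u)\quad\text{is $q$-Lipschitz.}\tag{9}$$
Inequality (4) is equivalent to $\eta L+\theta q\le(1-\eta)\theta$. We use it in the following form. Suppose nonnegative numbers satisfy
$$y^+\le(1-\eta)y+\eta L\,j+\eta\rho\,y_P+\epsilon,\qquad j^+\le q\,j+\lambda\rho\,y_D+\epsilon .\tag{10}$$
Then
$$y^++\theta j^+\le(1-\eta)(y+\theta j)+\eta\rho\,(y_P+\ell y_D)+(1+\theta)\epsilon .\tag{11}$$

Let $\delta_m=V^k_m-V^*_m$. The brackets in (7) and (8) equal $Q^*_m+\rho P\delta_m$ and $G^*_m+\rho D\delta_m$. Assumption 2(a) gives
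$$\boldsymbol\pi^*=\operatorname{Proj}\big(\boldsymbol\pi^*+\lambda\mathbf G^*(x,\boldsymbol\pi^*)\big).\tag{12}$$
Below, $P$ and $D$ are always evaluated at the current aggregate $U$ of the cell.

**Case (II).** Let $\Omega_k=\sup_z\big(|\mathbf V^k-\mathbf V^*|+\theta|\boldsymbol\pi^k-\boldsymbol\pi^*|\big)(z)$. Fix $z\in A$ and $x=x(z)$. By Assumption 2(c), replacing the $\nu_A$-averages of $\mathbf Q^*$ and $\mathbf G^*$ by their values at $x$ costs $O(\varepsilon_k)$.

The projection is nonexpansive. Hence (7), (8), (9) and (12) give (10) with
$$y=|\boldsymbol\delta(z)|,\quad j=|\mathbf u-\boldsymbol\pi^*(x)|,\quad y_P=\nu_A|P\boldsymbol\delta|,\quad y_D=\nu_A|D\boldsymbol\delta|,\quad\epsilon=Ce_k,$$
where $y^+$ and $j^+$ are the same quantities after the update. By Lemma 1, $\rho(y_P+\ell y_D)\le\gamma\Omega_k$. Thus (11) yields
$$\Omega_{k+1}\le\zeta\Omega_k+Ce_k .$$
Since $e_{k+1}/e_k\to1$, it follows that $\Omega_k=O(e_k)$.

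**Case (I), synchronization.** Fix players $m\ne i$, and let $\mathbf u'$ be $\mathbf u$ with their actions exchanged. This leaves $U$ unchanged. By symmetry, it exchanges the $m$-th and $i$-th entries of $\mathbf Q^*$ and $\mathbf G^*$ and fixes the other entries. Applying Assumption 2(b) and (9) to $\mathbf u$ and $\mathbf u'$ gives, at every state,
$$|Q^*_m-Q^*_i|\le L|u_m-u_i|,\qquad |u_m-u_i+\lambda(G^*_m-G^*_i)|\le q|u_m-u_i| .$$
Let $W=V^k_m-V^k_i=\delta_m-\delta_i$, a scalar function. Subtract the two players' equations (7) and (8), which share $\nu_A$ and $U$. This gives (10) with
$$y=|W(A)|,\quad j=|u_m-u_i|,\quad y_P=\nu_A|PW|,\quad y_D=\nu_A|DW|,\quad\epsilon=Ce_k .$$
Put $S_k=\max_{m,i}\sup_z\big(|V^k_m-V^k_i|+\theta|\pi^k_m-\pi^k_i|\big)(z)$. The scalar case of Lemma 1 and (11) give $S_{k+1}\le\zeta S_k+Ce_k$. Hence $S_k=O(e_k)$.

**Case (I), the common error.** Let $\Omega_k=\sup_z\big(|V^k_1-V^*_1|+\theta|\pi^k_1-\pi^*_1|\big)(z)$. Fix $z\in A$ and $x=x(z)$, and put $\mathbf u^1=(u_1,\dots,u_1)$. Replacing the $\nu_A$-averages of $Q^*_1$ and $G^*_1$ at $\mathbf u$ by their values at $(x,\mathbf u^1)$ costs $C(\varepsilon_k+S_k)$.

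Both $\mathbf u^1$ and $\boldsymbol\pi^*(x)$ have equal entries. Dividing Assumption 2(b) and (9) by $\sqrt M$ therefore gives
$$|Q^*_1(x,\mathbf u^1)-V^*_1(x)|\le L|u_1-\pi^*_1(x)|,$$
$$\big|u_1+\lambda G^*_1(x,\mathbf u^1)-\pi^*_1(x)-\lambda G^*_1(x,\boldsymbol\pi^*(x))\big|\le q|u_1-\pi^*_1(x)| .$$
So (10) holds for the scalar $\delta_1$, with $j=|u_1-\pi_1^*(x)|$ and $\epsilon=C(e_k+S_k)$. Lemma 1 and (11) give
$$\Omega_{k+1}\le\zeta\Omega_k+C(e_k+S_k).$$
Hence $\Omega_k=O(e_k)$. Together with $S_k=O(e_k)$, this proves the rate for every player.

**Uniqueness.** Choose step sizes satisfying (4). The value functions of any PPE are bounded and satisfy $V_m=r_m+\rho PV_m$. Its actions satisfy the first-order conditions against one-shot deviations. The PPE is therefore a stationary solution of (7) and (8), with singleton cells and no errors.

The contraction inequalities did not use finiteness of the partition. In case (II) they give $\Omega\le\zeta\Omega$. In case (I) they give $S\le\zeta S$, and then $\Omega\le\zeta\Omega$. In both cases the PPE equals $\boldsymbol\pi^*$. ∎

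## Appendix B. Proofs of Theorem 2 and Corollary 1

Extend functions on $X$ to $\mathbb R^n$ by composing with $\Pi$. Let $H$ denote convolution with $N(0,\sigma^2hI)$. It commutes with reflections, so $HW=(HW)\circ\Pi$ for every extended function $W$. For any bounded $W$ and $i\ge1$,
$$|\nabla H^iW|\le\frac{\|W\|}{\sigma\sqrt{ih}},\qquad\|\nabla^2HW\|\le\frac{2\|W\|}{\sigma^2h},\qquad\|\nabla^2HW\|\le\frac{\operatorname{Lip}W}{\sigma\sqrt h}.\tag{13}$$

**Lemma 3.** *Let $V$ be a player's value under any Markov profile, and let $w=hHV$. For $h\le h_0$,*
$$|\nabla w|\le K,\qquad\|\nabla^2w\|\le K'/\sqrt h .$$
*The constants $h_0,K,K'$ depend only on $X$, $C_0$ and $\sigma_0$. In particular, they do not depend on $\rho$.*

*Proof.* **Step 1: Oscillation.** Let $h\le1$ and $j_0=\lceil1/h\rceil$. Let $\mathbb P_x$ be the law of $x_{j_0}$ under the profile, started at $x$. Let $\mathbb Q_x$ be the same law with zero drift.

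The measure $\mathbb Q_x$ is a folded Gaussian with variance at least $\sigma_0^2$ in each coordinate. It thus has density at least $b_1>0$ with respect to normalized volume on $X$. The chain rule and data processing give
$$\mathrm{KL}(\mathbb Q_x\|\mathbb P_x)\le j_0hC_0^2/(2\sigma^2)\le C_0^2/\sigma_0^2 .$$
For every set $B$,
$$\mathbb Q_x(B)\log\frac1{\mathbb P_x(B)}\le\mathrm{KL}(\mathbb Q_x\|\mathbb P_x)+\log2 .$$
So every set of normalized volume at least $1/2$ has $\mathbb P_x$-probability at least $b_2>0$, for all $x$. Any set or its complement has such volume. Hence $|\mathbb P_x(B)-\mathbb P_{x'}(B)|\le1-b_2$ for all $B$, $x$ and $x'$.

Iterating the Bellman equation $j_0$ times gives $\operatorname{osc}V\le2j_0C_0+(1-b_2)\operatorname{osc}V$. Therefore $\operatorname{osc}w\le K_0:=4C_0/b_2$.

**Step 2: Gradient.** Let $N=\sup|\nabla w|$, which is finite by (13). With $r$ and $f$ evaluated along the profile, the Bellman equation on $X$ is $hV=\rho w+hE$, where
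$$E(x)=r+\rho\,\frac{w(x+hf)-w(x)}h,\qquad\|E\|\le C_0(1+N).$$
Extend this equation by folding and apply $H$. We obtain
$$w=\rho Hw+hHE,\qquad\text{so}\qquad w=\rho^jH^jw+h\sum_{i=1}^j\rho^{i-1}H^iE\quad\text{for all }j\ge1.\tag{14}$$
Apply (13), after subtracting a constant from $w$ in the first term:
$$N\le\frac{K_0}{\sigma_0\sqrt{jh}}+\frac{2C_0\sqrt{jh}}{\sigma_0}(1+N).$$
Put $t_0=\min\{1,(\sigma_0/4C_0)^2\}$. For $h\le t_0/2$, choose $j$ with $t_0/2\le jh\le t_0$. The last term is then at most $(1+N)/2$, so $N\le K$.

**Step 3: Hessian.** The first identity in (14), together with (13), gives
$$\|\nabla^2w\|\le\frac K{\sigma\sqrt h}+\frac{2C_0(1+K)}{\sigma^2}\le\frac{K'}{\sqrt h}.\qquad∎$$

**Proof of Theorem 2.** Given a Markov profile $\boldsymbol\pi$, form $\mathbf Q^{\boldsymbol\pi}$ and $\mathbf G^{\boldsymbol\pi}$ from its value functions, as in Assumption 2. We have $PV_m(x,U)=w_m(x+hf(x,U))/h$. Lemma 3 therefore gives
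$$|DV_m|\le C_0K,\qquad\|\nabla_U^2PV_m\|\le C_0^2K'\sqrt h+K\|\partial_U^2f\| .$$
Choose $h_0$ and $c_0$ so that the second bound is at most $\mu/M$. Then $\mathbf u\mapsto(DV_m(x,U))_m$ is $\mu$-Lipschitz, so $\mathbf G^{\boldsymbol\pi}(x,\cdot)$ is $\mu$-decreasing. It is also Lipschitz, by Assumption 1. The first bound shows that $\mathbf Q^{\boldsymbol\pi}(x,\cdot)$ is $L$-Lipschitz, where $L$ depends only on the constants listed in the theorem. Both maps are Lipschitz in $x$, with constants that may depend on $h$ but not on $\boldsymbol\pi$.

Each stage game thus has a unique Nash equilibrium $T\boldsymbol\pi(x)$, the solution of a strongly monotone variational inequality. Changing the operator of such an inequality by $\epsilon$ in supremum norm moves its solution by at most $\epsilon/\mu$. So $T\boldsymbol\pi$ is $K''$-Lipschitz in $x$, with $K''$ independent of $\boldsymbol\pi$.

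The rewards are Lipschitz in the actions, and so is the transition law in total variation. The value functions, and by (6) also $\mathbf G^{\boldsymbol\pi}$, therefore depend continuously on $\boldsymbol\pi$ in supremum norm. Thus $T$ is a continuous self-map of the compact convex set of $K''$-Lipschitz profiles. Schauder's theorem gives a fixed point, and this fixed point satisfies Assumption 2. If the players are identical, $T$ preserves symmetric profiles, so there is a symmetric fixed point.

Take $\ell=2L/\mu$. Since $\kappa\le C_0\sqrt h/\sigma$, we have $\kappa\ell\le\bar\Lambda:=\ell C_0\sqrt h/\sigma$. Shrink $h_0$ so that $\bar\Lambda\le1$.

By (2), $2\psi(\kappa\ell)\le e^{-1/(2\bar\Lambda^2)}$. Hence case (I) of Theorem 1 applies to identical players when $1-\rho\ge e^{-1/(2\bar\Lambda^2)}$. Case (II) applies when $1-\rho\ge\bar\Lambda^2$. These are the stated conditions, with $c_1=1/(2\ell^2C_0^2)$ and $c_2=\ell^2C_0^2$. ∎

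**Proof of Corollary 1.** The mean reward is $r_m=u\,\bar p(p,U)-C_m(u)$, where $\bar p(p,U)=(H\Pi)(p+hf(p,U))$. The map $\Pi$ is 1-Lipschitz. By (13), $\partial_U\bar p$ and $\partial_U^2\bar p$ are both $O(h)$. The Jacobian of $(g_m)_m$ is therefore $-\operatorname{diag}(C_m'')+O(h)$. So Assumption 3 holds for small $h$, with $C_0$ and $\mu$ independent of $h$, and Theorem 2 applies. ∎

## Appendix C. Proof of Theorem 3

Let $\omega=Mb+\frac12$ and $\ell_0=L_0/\mu_0$, so that $\Lambda_0=\kappa\ell_0$. Suppose the mean output per firm is $u^N-e$. Direct computation gives
$$\frac1M\sum_mg_m=\mu_0e,\qquad\frac1M\sum_mr_m\le J^N+L_0e-\omega e^2,\tag{15}$$
with equality in the second relation when all outputs are equal.

### C.1 Part (a)

Let $\bar V$ be the average of the firms' values in a PPE. Then $\operatorname{osc}\bar V\le\operatorname{osc}r/(1-\rho)$. Fix a history $z$. If $e\le0$, then (15) gives $\bar V(z)\le J^N+\rho\sup\bar V$.

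If $e>0$, total output is below $Mu^N\le u_{\max}$, so no firm is at capacity. Hence $g_m+\rho DV_m\le0$ for every $m$. Averaging gives $\mu_0e\le-\rho D\bar V$, and so
$$\bar V(z)\le J^N+\rho(P-\ell_0D)\bar V .$$
By (6), $(P-\ell_0D)\bar V=\mathbb E[\bar V(1+\Lambda_0\xi_0)]$ for a standard normal $\xi_0$. The weight has mean one, and its negative part has mean $\psi(\Lambda_0)$. Therefore
$$(P-\ell_0D)\bar V\le\sup\bar V+\psi(\Lambda_0)\operatorname{osc}\bar V .\tag{16}$$
Taking the supremum over $z$ gives $(1-\rho)\sup\bar V\le J^N+\psi(\Lambda_0)\operatorname{osc}\bar V$. This proves the bound for every PPE.

Now suppose that the tables of Algorithm 1 converge. On functions that are constant on cells, $\nu_AP$ and $\nu_AD$ are bounded finite matrices. Pass to a subsequence along which they converge. By Lemma 2, the limiting tables satisfy the Bellman equations and first-order conditions for the limiting matrices. Inequality (16) is preserved under averages and limits, so the limiting critics obey the same bound.

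Convergence of the critics also implies that the epoch average of $R^m_t+\rho V^k_m(z_{t+1})-V^k_m(z_t)$ tends to zero. By telescoping, the average of $R^m_t$ equals $1-\rho$ times the average of $V^k_m(z_t)$, up to $o(1)$. This completes part (a).

### C.2 Part (b)

**Step 1: The memory.** An affine function of the public signal has the form
$$s_t=\kappa(U_t-Mu^N)+\xi_{0,t},$$
with $\xi_{0,t}$ standard normal. Call the two cells *calm* and *war*. Calm turns to war when $s_t>y_0$, where $y_0\ge1/\Lambda_0$. War ends when $|s_t|\le y_1$. Put $\vartheta=\mathbb P(|\xi_0|\le y_1)$.

Condition 1(i) and (ii) hold with $\varepsilon_k=0$, $w_k=1$ and constant $p_k$. The brackets in (7) and (8) are constant on cells. So, up to its errors, the algorithm iterates a continuous deterministic map.

Consider symmetric tables with output $u^N-e$ in calm and $u^N$ in war. Let $\Delta=V(\text{calm})-V(\text{war})$. The probability of ending a war is maximal at $U=Mu^N$, so the war action stays at $u^N$. Put
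$$y=y_0+\kappa Me,\qquad d(e)=1-\rho+\rho\vartheta+\rho\Phi(-y).$$
While the projection is inactive, the map is $e^+=e+\lambda F_1$ and $\Delta^+=\Delta+\eta F_2$, where
$$F_1=-\mu_0e+\rho\kappa\phi(y)\Delta,\qquad F_2=L_0e-\omega e^2-d(e)\Delta .$$
The level $V(\text{war})$ follows a stable linear recursion driven by $\Delta$.

**Step 2: The fixed point.** On the curve $F_1=0$ we have $F_2=eN(e)/(\rho\kappa\phi(y))$, where
$$N(e)=\rho\kappa\phi(y)(L_0-\omega e)-\mu_0d(e).$$
For $y_0=1/\Lambda_0$, (2) gives $N(0)/\mu_0=\rho(1+\psi(\Lambda_0))-1-\rho\vartheta$. This is positive for small $\vartheta$. The rest of the proof of (b) uses only $y_0\ge1/\Lambda_0$ and $N(0)>0$.

Differentiating,
$$N'(e)=\rho\kappa\phi(y)\big[M\mu_0-\omega-\kappa My(L_0-\omega e)\big].$$
The bracket is convex in $e$ and negative at $0$. So $N'$ changes sign at most once on $[0,\infty)$. Also, $N<0$ for $e\ge L_0/\omega$. Hence $N$ has exactly one positive zero $e^\dagger$, and
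$$e^\dagger<L_0/\omega<u^N,\qquad N'(e^\dagger)<0 .$$
Let $\Delta^\dagger>0$ solve $F_1=0$ at $e^\dagger$, and let $y^\dagger=y_0+\kappa Me^\dagger$.

**Step 3: It is a collusive PPE.** In war, $u^N$ maximizes both current profit and the probability of returning to calm. In calm, a deviating firm's objective is, up to a constant,
$$r(u,U)-\rho\Delta^\dagger\,\Phi\big(\kappa(U-Mu^N)-y_0\big).$$
While $U\le Mu^N$, this is concave in $u$, and it is stationary at $u^N-e^\dagger$. When $U\ge Mu^N$, we have $u\ge u^N$, so $g\le0$ and both terms are nonincreasing. Thus no one-shot deviation is profitable.

The long-run profit per firm is
$$J^N+\frac{\vartheta}{\vartheta+\Phi(-y^\dagger)}\;e^\dagger(L_0-\omega e^\dagger)>J^N.\tag{17}$$

**Step 4: Stability against all perturbations.** Linearize the full map, without imposing symmetry. Use as coordinates the war actions, the calm actions, the gaps $\Delta_m$ and the levels $V_m(\text{war})$. The Jacobian is block triangular.

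The war actions form an autonomous block $I-\lambda[(1+b)I+b'\mathbf 1\mathbf 1^\top]$ with $b'\ge b$, because the return probability is at its maximum. This block is stable for small $\lambda$. The levels do not affect the other coordinates and have eigenvalue $1-\eta(1-\rho)$.

The remaining block splits into symmetric perturbations and perturbations that sum to zero across firms. This produces $2\times2$ matrices $I+\operatorname{diag}(\lambda,\eta)\mathsf J$, with
$$\mathsf J_s=\frac{\partial(F_1,F_2)}{\partial(e,\Delta)},\qquad \mathsf J_a=\begin{pmatrix}-(1+b)&-\rho\kappa\phi(y^\dagger)\\ \mu_0e^\dagger+b(u^N-e^\dagger)&-d(e^\dagger)\end{pmatrix}.$$
Both have negative diagonal entries, and $\det\mathsf J_a>0$. Differentiating $F_2$ along the curve $F_1=0$ gives $\det\mathsf J_s=-e^\dagger N'(e^\dagger)>0$.

Thus $\operatorname{diag}(\lambda,\eta)\mathsf J$ has trace $-\mathsf t<0$ and determinant $\mathsf d>0$. For small step sizes, $\mathsf d<\mathsf t<1$. The trace–determinant criterion then places both eigenvalues of $I+\operatorname{diag}(\lambda,\eta)\mathsf J$ inside the unit circle. So the fixed point is locally exponentially stable, and its basin is open.

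**Step 5: The basin reaches Cournot play.** Let $\mathcal R=\{e\ge0,\ \Delta\ge0,\ F_1\ge0,\ F_2\ge0\}$. A point of $\mathcal R$ with $e>0$ has $N(e)\ge0$, so $e\le e^\dagger$. Thus $\mathcal R$ is compact and the projection is inactive on it. It contains the points of the curve $F_1=0$ with small $e>0$, and these tend to $(0,0)$.

We claim that $\mathcal R$ is invariant for small step sizes. First raise $\Delta$ to $\Delta^+$. This does not decrease $F_1$, and it multiplies $F_2$ by $1-\eta d\ge0$. Next raise $e$ to $e^+$. Since $\partial_eF_1$ is locally bounded, $F_1$ stays above $1-C\lambda\ge0$ times its original value. Wherever $F_1\ge0$,
$$\partial_eF_2=L_0-2\omega e+\rho\kappa M\phi(y)\Delta\ge L_0+(M\mu_0-2\omega)e>0 .$$
So $F_2$ stays nonnegative as well, which proves the claim.

Every orbit in $\mathcal R$ with $e>0$ is therefore nondecreasing and bounded, and it converges to $(e^\dagger,\Delta^\dagger)$. Hence the closure of the basin contains the Cournot tables.

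**Step 6: Sampling errors.** Start the schedule at index $k_1$. With probability at least $1-C\sum_{k\ge k_1}k^{-2}$, the bounds of Lemma 2 hold in every epoch. The noiseless orbit of a point in the basin enters a ball around the fixed point on which the map contracts in a suitable norm. For large $k_1$, the perturbed orbit also enters that ball and stays there. It converges because the errors vanish. This completes part (b).

### C.3 Part (c)

In the first regime, (2) gives $\psi(\Lambda_0)/(1-\rho)\le\Lambda_0^3e^{-\epsilon/(2\Lambda_0^2)}\to0$.

In the second regime, choose $\chi>1$ with $\chi^2<1+\epsilon$, and set
$$y_0=\chi/\Lambda_0,\qquad\vartheta=\tfrac12(\chi-1)\Phi(-y_0).$$
Then $1-\rho=o(\Phi(-y_0))$ and $\kappa y_0=\chi/\ell_0$. The asymptotic $\Phi(-y)\sim\phi(y)/y$ gives, uniformly for $0\le e\le L_0/\omega$,
$$\frac{N(e)}{\Phi(-y_0)}\longrightarrow e^{-\chi Me/\ell_0}\Big[(\chi-1)\mu_0-\frac{\chi\omega e}{\ell_0}\Big]-\frac{(\chi-1)\mu_0}2 .$$
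The limit is positive at $e=0$ and negative at $e=L_0/\omega$. So $N(0)>0$ for small $\kappa$, and the construction in C.2 applies. Moreover, $e^\dagger$ stays in a compact subinterval of $(0,L_0/\omega)$.

Finally, $\Phi(-y^\dagger)\le\Phi(-y_0)$, so the fraction in (17) is at least $(\chi-1)/(\chi+1)$. The excess profit is therefore bounded away from zero. ∎
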